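# Incremental Stability of the Heavy-Ball Flow under Polyak–Łojasiewicz Inequalities: A Counterexample and the Sharp Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliveira, de Oliveira, Sznaier and Sontag proved that a global Polyak–Łojasiewicz inequality (PŁI) makes the gradient flow, and the sufficiently damped Dynamical Inertial Newton flow, incrementally stable in some proper metric. For the Heavy-Ball flow their result requires convexity. We show that it does not extend to PŁI objectives, and we locate the obstruction exactly. Fix a constant damping, a dimension $n\ge2$ and a positive nondecreasing function $L$. The Heavy-Ball flow is incrementally stable for every $C^2$ PŁI objective with $\|\nabla^2f(x)\|\le L(\|x\|)$ if and only if $\int_0^\infty L(r)^{-1/2}dr=\infty$. When the integral diverges, a one-sided Hessian bound on sublevel sets already suffices. When it converges, we construct a single real-analytic PŁI objective on the plane, minimized on a line, that defeats every constant damping. An open set of trajectories, including some that start at rest arbitrarily close to the minimizers, escapes to infinity while the optimality gap tends to a positive limit.

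**Keywords:** Heavy-Ball flow, Łojasiewicz inequality, incremental stability, semistability

## I. Introduction

The Heavy-Ball (HB) flow [2] is the basic continuous-time model of momentum in optimization:

$$\ddot x+\gamma\dot x+\nabla f(x)=0,\qquad\gamma>0. \tag{1}$$

Its mechanical energy is dissipated by friction:

$$E=f(x)-f^*+\tfrac12\|\dot x\|^2,\qquad \dot E=-\gamma\|\dot x\|^2. \tag{2}$$

The standard substitute for convexity in first-order dynamics is the Polyak–Łojasiewicz inequality (PŁI),

$$\|\nabla f(x)\|^2\ge\xi\,(f(x)-f^*),\qquad \xi>0. \tag{3}$$

Along a gradient flow, (3) bounds the speed from below and thereby forces dissipation. Along (1) it only bounds the force from below. A force that changes direction quickly need not produce any appreciable speed.

This difference is reflected in the work of Oliveira, de Oliveira, Sznaier and Sontag [1]. Under (3), with no bound on the Hessian, they establish incremental stability of the gradient flow. They obtain the same conclusion for the Dynamical Inertial Newton (DIN) flow [3],

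$$\ddot x+\gamma\dot x+\beta\nabla^2f(x)\dot x+\nabla f(x)=0, \tag{4}$$

when $\gamma\beta>1$. Their result for HB covers convex objectives only, and they single out non-coercive objectives as the case where new certificates are needed. We therefore ask: *does the PŁI make the Heavy-Ball flow incrementally stable, and if not, what must be added to it?*

The convergence results for (1) that we know of each use a further hypothesis. Convex objectives with a minimizer are treated in [4]. For analytic and Kurdyka–Łojasiewicz objectives, a trajectory converges provided it is bounded [5], [6]. Under (3), linear convergence holds when the gradient is Lipschitz [7], [8]. Accelerated rates are available near the minimizers [9] or under an aiming condition [10].

The related negative results concern other phenomena. The discrete HB method can cycle [11], and the PŁI does not permit acceleration in the oracle model [12]. PŁ conditions do not ensure convergence of descent-ascent dynamics [13], and a convergent Nesterov flow can have infinite length [14]. We know of no earlier PŁI objective that the flow (1) fails to minimize.

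Our contributions are the following.

1. We prove that HB is incrementally stable under (3), and under its generalizations with an integrable reciprocal comparison function, if on each sublevel set the Hessian is bounded on *one* side by $L(\|x\|)$ with $\int_0^\infty L^{-1/2}=\infty$. Neither a Lipschitz gradient nor boundedness of trajectories is assumed.

2. Our main result is that this integral condition is necessary. For every positive nondecreasing $L$ that violates it, we construct a real-analytic planar PŁI objective with $\|\nabla^2f(x)\|\le L(\|x\|)$ on which HB fails for every $\gamma>0$.

3. For PŁI objectives with $L$-Lipschitz gradient, and with the damping, PŁI constant and initial gap held fixed, the construction shows that our length bound $O(\sqrt L)$ and time bound $O(L)$ have the optimal order.

4. We show that the failure is specific to $\beta=0$. Under (3), DIN is incrementally stable for all $\gamma,\beta>0$.

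## II. Preliminaries

### A. Stability Notions

Let $\varphi$ be the flow of a forward complete $C^1$ vector field on Euclidean space. We follow the terminology of [1].

**Definition 1.** The system is *incrementally stable* (IS) if there are a proper metric $d$ inducing the Euclidean topology and a class-$\mathcal K$ function $\sigma$ such that $d(\varphi(a,t),\varphi(b,t))\le\sigma(d(a,b))$ for all states $a,b$ and all $t\ge0$.

**Definition 2.** The system is *globally semistable* if every trajectory converges to an equilibrium and every equilibrium is Lyapunov stable.

By [1, Theorem 5], a globally semistable system is IS and its endpoint map is continuous. Conversely, an IS system with an equilibrium has only bounded trajectories, because closed $d$-balls are compact. One unbounded trajectory thus excludes every admissible metric.

### B. Generalized Polyak–Łojasiewicz Inequalities and Curvature Growth

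Throughout, $f\in C^2(\mathbb R^n)$ attains its minimum, which we normalize to $f^*=0$.

**Assumption 1.** There is $\alpha\in\mathcal K$ with $\int_0^1ds/\alpha(s)<\infty$ such that $\|\nabla f(x)\|\ge\alpha(f(x))$ for all $x$.

This includes (3). The integrability requirement is the usual one for finite length of gradient trajectories [15]. We set

$$\omega(s)=\min\{\alpha(s/4),\sqrt s\},\qquad \Psi(s)=\int_0^s\frac{dr}{\omega(r)}<\infty .$$

**Definition 3.** A *growth function* is a nondecreasing function $L:[0,\infty)\to(0,\infty)$. It is *moderate* if

$$\int_0^\infty\frac{dr}{\sqrt{L(r)}}=\infty. \tag{5}$$

For example, $L(r)=1+r^2\log^p(2+r)$ with $p\ge0$ is moderate exactly when $p\le2$.

## III. Moderate Curvature Growth

### A. Incremental Stability of the Heavy-Ball Flow

**Assumption 2.** For each $c>0$ there is a moderate growth function $L$ such that one of the inequalities

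$$\nabla^2f(x)\preceq L(\|x\|)I,\qquad\qquad \nabla^2f(x)\succeq-L(\|x\|)I$$

holds throughout $\{f\le c\}$.

**Theorem 1.** *Under Assumptions 1 and 2, the HB flow is globally semistable, and hence IS, for every $\gamma>0$. Moreover, consider a trajectory with initial energy $E_0>0$, and let $L$ correspond to some $c\ge2E_0$. Then its length $\ell=\int_0^\infty\|\dot x\|dt$ satisfies*

$$\int_{r_0}^{r_0+\ell}\frac{dr}{\sqrt{\max\{L(r),\gamma^2,1\}}}\le\frac{25\,\Psi(E_0)}{\gamma},\qquad r_0=\|x(0)\|+\sqrt{E_0}. \tag{6}$$

The proof is in Appendix A. The idea is that a one-sided curvature bound $L$ prevents the force from averaging out over a time $L^{-1/2}$, unless the ball is already moving. Its typical speed is therefore at least of order $\omega(E)/\sqrt L$. By (2), the energy lost per unit length is $\gamma$ times the speed. Condition (5) then says that no finite initial energy can pay for an infinite path.

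### B. Application to Weakly Convex and Polynomial Objectives

**Corollary 1.** *Under Assumption 1, HB is IS for every $\gamma>0$ in each of the following cases:*

1. *$f$ is weakly convex;*
2. *$f$ is a polynomial of degree at most four;*
3. *up to an additive constant, $f=\sum_iF_i^2$ for finitely many polynomials $F_i$ of degree at most four.*

*Proof.* In the first case take $L$ constant, and in the second take $L(r)=C(1+r^2)$. In the third, $\nabla^2f\succeq2\sum_iF_i\nabla^2F_i$. Each $F_i$ is bounded on a sublevel set, so $L(r)=C(1+r^2)$ again works. ∎

For these polynomial objectives, the sum-of-squares search proposed in [1] is not needed to establish incremental stability, even when $f$ is not coercive.

### C. Incremental Stability with Hessian Damping

**Proposition 1.** *Under Assumption 1 alone, DIN is globally semistable, and hence IS, for all $\gamma,\beta>0$.*

*Proof.* In the variables $(x,\dot x+\beta\nabla f(x))$, equation (4) is a $C^1$ system. The energy from [3],

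$$W=(1+\gamma\beta)f(x)+\tfrac12\|\dot x+\beta\nabla f(x)\|^2,$$

satisfies $\dot W=-D^2$, where $D^2=\gamma\|\dot x\|^2+\beta\|\nabla f(x)\|^2$. One of the two terms in $W$ is at least $W/2$. Hence $D\ge\omega_1(W)$, where $\omega_1(s)=c\min\{\alpha(cs),\sqrt s\}$ for some $c=c(\gamma,\beta)>0$. Along a nonstationary trajectory,

$$-\frac{d}{dt}\int_0^W\frac{ds}{\omega_1(s)}\ge D\ge\sqrt\gamma\,\|\dot x\|.$$

The length of $x(\cdot)$ is thus finite and tends to zero with $W(0)$. Also $W\to0$, because $\dot W\le-\omega_1(W)^2$. These two facts give convergence and Lyapunov stability. ∎

## IV. Fast Curvature Growth

### A. An Objective That Defeats Every Damping

**Theorem 2.** *Let $L$ be a growth function that is not moderate. There is a real-analytic $f:\mathbb R^2\to[0,\infty)$ with the following properties.*

1. *It satisfies the PŁI (3), its minimizers form the line $\{x_2=0\}$, and $\|\nabla^2f(x)\|\le L(\|x\|)$ for all $x$.*
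2. *For every $\gamma>0$ and $\epsilon>0$ there is a point $x^0$ within distance $\epsilon$ of that line such that every solution of (1) with initial state sufficiently close to $(x^0,0)$ satisfies*

$$x_1(t)\to\infty,\qquad \dot x(t)\to0,\qquad \lim_{t\to\infty}x_2(t)>0,\qquad \lim_{t\to\infty}f(x(t))>f^*.$$

*In particular, the HB flow of $f$ is not IS for any $\gamma>0$.*

The proof is in Appendix B, and we describe the mechanism here. Start with the valley $x_2^2$ and try to make the ball run horizontally along one of its slopes. A nearly horizontal groove would carry it, but the gradient would nearly vanish on the floor of the groove, contrary to (3).

We instead corrugate the slope in the direction of travel. We then cut short pieces of groove, or *lenses*, only on the flanks of the corrugations. The gradient has a definite $x_1$-component in each lens and a definite $x_2$-component everywhere else, so (3) survives. The gradient flow drains down the troughs. A ball with enough momentum crosses the troughs and is refocused by each lens.

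Corrugations of wavelength $u^2$ have curvature of order $u^{-2}$ and can be crossed at a speed of order $u$. A tilt of order $u$ compensates for friction. With $u\approx L^{-1/2}$, the total drop along this *guide* is of order $\int L^{-1/2}$, which is finite exactly when (5) fails.

Two classical ideas enter the construction. One is the running state of a damped pendulum with constant torque [16]. The other is periodic focusing of a particle beam, together with its quadratic invariant [17]. The main difficulty is stability over infinite time, since the damping per period tends to zero along the guide.

**Corollary 2.** *Fix $n\ge2$, $\gamma>0$ and a growth function $L$. The HB flow is IS for every PŁI objective $f\in C^2(\mathbb R^n)$ with $\|\nabla^2f(x)\|\le L(\|x\|)$ if and only if (5) holds.*

*Proof.* Combine Theorems 1 and 2. For $n>2$, let the example be independent of the remaining coordinates. ∎

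**Remark 1.** The example needs both two dimensions and an unbounded set of minimizers. The proof of Theorem 1, run with a constant curvature bound, shows that every bounded trajectory converges under Assumption 1 alone. Following the gradient flow shows that each sublevel set lies within a bounded distance of the minimizers. So if the minimizers form a bounded set, all trajectories are bounded. They are also bounded when $n=1$: the minimizers then form an interval, along which the ball coasts at most $\sqrt{2E_0}/\gamma$.

### B. Objectives with Lipschitz Gradient

Fix $\gamma$, $\xi$ and $E_0$, and let $L$ be a large constant. Then (6) gives $\ell=O(\sqrt L)$. Inequality (8) below shows that the energy falls by any fixed factor in time $O(L)$. Neither order can be improved.

**Proposition 2.** *For each $\gamma>0$ there is $c>0$ such that the following holds for every sufficiently large constant $L$. Some smooth $f:\mathbb R^2\to[0,\infty)$ with $\|\nabla^2f\|\le L$ satisfies (3) with $\xi=1/32$ and has an HB trajectory that starts at rest with $f\le1$, travels a distance at least $c\sqrt L$, and satisfies $f(x(t))\ge1/16$ for $0\le t\le cL$.*

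The proof, given in Appendix C, uses a single guide of finite length.

## V. Conclusion

The PŁI gives incremental stability of the gradient flow and of DIN with any positive Hessian damping, but not of the Heavy-Ball flow. Among nondecreasing bounds $L(\|x\|)$ on the Hessian, those that restore the property in dimension at least two are exactly those with $\int_0^\infty L^{-1/2}=\infty$. Our counterexample is analytic but oscillates infinitely often. We have not determined whether a polynomial PŁI objective outside the classes of Corollary 1 can fail.

## VI. Appendix

### A. Proof of Theorem 1

Solutions exist for all $t\ge0$, since (2) bounds their speed. We first bound the mean speed from below.

**Lemma 1.** *Let Assumption 1 hold. Let $E=E(t_0)>0$, $\Lambda\ge\max\{1,\gamma^2\}$ and $\tau=\Lambda^{-1/2}$. Suppose that one of the bounds $\nabla^2f\preceq\Lambda I$, $\nabla^2f\succeq-\Lambda I$ holds throughout $\{x:f(x)\le2E,\ \|x-x(t_0)\|\le\sqrt E\}$. Then*

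$$V:=\Big(\frac1\tau\int_{t_0}^{t_0+\tau}\|\dot x\|^2dt\Big)^{1/2}\ge\frac{\omega(E)\,\tau}{25}.$$

*Proof.* Put $g=\omega(E)$ and $d=g\tau^2/2$. Then $d\le\sqrt E/2$, $gd\le E/2$ and $\Lambda d^2=gd/2$.

Suppose that $V<g\tau/25$, so that $V^2<2gd/625$. On $J=[t_0,t_0+\tau]$ the trajectory has length at most $\tau V<2d/25$, and it loses energy $\gamma\tau V^2\le V^2$. Choose a point $\bar x\in x(J)$ at which the speed is at most $V$. Then

$$\tfrac34E\le E-\tfrac32V^2\le f(\bar x)\le E.$$

From $\bar x$, follow the curve of steepest descent if the lower Hessian bound holds, and the curve of steepest ascent otherwise. Since $\|\nabla f\|\ge g$ on $\{f\ge E/4\}$, this curve reaches, within length $d$, a point $y$ with $f(y)=f(\bar x)\mp gd$. Let $\Sigma$ be the union of this curve with $x(J)$. It is connected and has diameter at most $\sqrt2\,d\le\sqrt E$.

We claim that, with a sign depending only on the case,

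$$\pm\langle\nabla f(x(t)),x(t)-y\rangle\ge\tfrac12gd-\tfrac32V^2-\tfrac12\|\dot x(t)\|^2,\qquad t\in J. \tag{7}$$

*Lower Hessian bound.* Here $f\le E$ on $\Sigma$. If a segment with endpoints in $\Sigma$ lies in $\{f\le2E\}$, the Hessian bound gives $f\le E+\Lambda d^2/4<2E$ on it. The pairs of endpoints with this property therefore form a nonempty, open and closed subset of $\Sigma\times\Sigma$, so all pairs have it. Taylor's formula now gives

$$\langle\nabla f(x),x-y\rangle\ge f(x)-f(y)-\Lambda d^2=\tfrac12gd+f(x)-f(\bar x).$$

Since $f(x(t))\ge E-V^2-\frac12\|\dot x(t)\|^2$, this proves (7).

*Upper Hessian bound.* Here $f(y)\le3E/2$ and $f(y)-f(x(t))\ge gd-\frac32V^2$. Let $y'$ be the first point of the segment from $x=x(t)$ to $y$ at which $f$ equals $f(y)$. Taylor's formula on $[x,y']$ gives

$$\langle\nabla f(x),y'-x\rangle\ge\tfrac12gd-\tfrac32V^2>0.$$

Replacing $y'$ by $y$ multiplies the left side by a factor of at least one. This proves (7).

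Now let $\phi(t)=\sin(\pi(t-t_0)/\tau)$. Equation (1) and integration by parts give

$$\int_J\phi\,\langle\nabla f(x),x-y\rangle\,dt=\int_J\Big(\phi\|\dot x\|^2+(\dot\phi-\gamma\phi)\langle\dot x,x-y\rangle\Big)dt.$$

The right side has absolute value at most $\tau V^2+(\pi+1)\sqrt2\,dV\le\tau V^2+6dV$. Together with (7), this yields

$$\frac{gd\tau}{\pi}\le3\tau V^2+6dV<\Big(\frac6{625}+\frac6{25}\Big)gd\tau<\frac{gd\tau}4,$$

which is a contradiction. ∎

*Proof of Theorem 1.* Put $\Lambda(r)=\max\{L(r),\gamma^2,1\}$. Starting from $t_0=0$, let $s_k$ be the length traveled up to time $t_k$, and set

$$\tau_k=\Lambda(r_0+s_k)^{-1/2},\qquad t_{k+1}=t_k+\tau_k,\qquad E_k=E(t_k).$$

Each $E_k$ is positive, because states of zero energy are equilibria. Lemma 1 applies on $[t_k,t_{k+1}]$. If $V_k$ is the root-mean-square speed there, then

$$E_k-E_{k+1}=\gamma\tau_kV_k^2\ge\frac{\gamma\,\tau_k^3\,\omega(E_k)^2}{625}. \tag{8}$$

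We also have $\tau_kV_k\ge s_{k+1}-s_k$. Since $\omega$ and $\Lambda$ are nondecreasing,

$$\Psi(E_k)-\Psi(E_{k+1})\ge\frac{\gamma\tau_kV_k^2}{\omega(E_k)}\ge\frac{\gamma}{25}\tau_k(s_{k+1}-s_k)\ge\frac\gamma{25}\int_{r_0+s_k}^{r_0+s_{k+1}}\frac{dr}{\sqrt{\Lambda(r)}}.$$

Summing over $k$ and using (5) shows that $s_k$ is bounded. Hence $\inf_k\tau_k>0$, so $t_k\to\infty$ and (6) follows.

Thus $x(t)$ converges, and (8) gives $E(t)\to0$. Every trajectory therefore converges to an equilibrium $(x^*,0)$.

Finally, let the initial state tend to an equilibrium. Then $E_0\to0$ and $r_0$ stays bounded. Applying (6) with the function $L$ of one fixed sublevel set gives $\ell\to0$. Since also $\|\dot x\|\le\sqrt{2E_0}$, the equilibrium is Lyapunov stable. ∎

### B. Proof of Theorem 2

From now on, points of the plane are written $z=(x,y)$. We first build one guide, which works for all dampings near $1$.

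**Lemma 2.** *There are constants $\delta,\eta\in(0,\frac12)$ with the following property. Let $q\in\mathbb R$, $w>0$ and $X\ge1$, let $L$ be a growth function that is not moderate, and put $F_0=\delta y+qy^2$. Then there are a closed half-strip $S\subset\{x\ge X,\ |y|\le w\}$, a smooth function $G$ supported in $S$, a positive continuous function $u(x)$, and a point $z^0\in S$ such that:*

*(i) On $S$ we have $|G|\le w$, $\|\nabla^2G\|\le L(x)$ and $\|\nabla(F_0+G)\|\ge\delta/4$. Moreover $G\to0$ as $(x,y)\to(\infty,0)$.*

*(ii) Suppose that $|\gamma-1|\le\eta$ and that $F\in C^2(\mathbb R^2)$ satisfies $\|\nabla F-\nabla(F_0+G)\|\le u(x)^2$ on $S$. Then every HB trajectory of $F$ starting sufficiently close to $(z^0,0)$ satisfies $x\to\infty$, $y\to0$ and $\dot z\to0$.*

*Proof.* **Step 1: the model potential.** Fix smooth functions of $\theta\in\mathbb R$ as follows.

- The corrugation $a$ equals $-\sin\theta$ for $\theta\ge0$ and vanishes for $\theta\le-3$. On $[-2,0]$ it is a ramp, with $a'\le-\frac12$ and $a(-1)=2$.
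- The lens strength $b\ge0$ vanishes for $\theta\le0$. For $\theta\ge0$ it is $2\pi$-periodic, not identically zero, and supported in $(2\pi/3,4\pi/3)+2\pi\mathbb Z$. It is scaled to be small, and in particular $|b'|\le1/16$.
- The steering profile $p\ge0$ is not identically zero and is supported in $(-1,0)$.

Let $\chi_0:\mathbb R\to[0,1]$ be a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $C_0=2\sup|a|\sup|\chi_0'|$. For small parameters $\delta$ and $\kappa$, define

$$\Phi(\theta,Y)=\delta Y+a(\theta)\,\chi_0(\delta Y/C_0)+\big(\tfrac12b(\theta)Y^2+\kappa\,p(\theta)Y\big)\chi_0(Y).$$

Let $\delta>0$. Outside the support of the last term, $\Phi_Y\ge\delta/2$. On that support, $|a'|\ge\frac12$ and $\chi_0(\delta Y/C_0)=1$, so

$$|\Phi_\theta|\ge\tfrac12-2|b'|-2|\kappa p'|\ge\tfrac14.$$

Hence

$$\|\nabla\Phi\|\ge\delta/2\quad\text{on }\mathbb R^2. \tag{9}$$

The function $\Phi_0=\Phi-\delta Y$ is bounded together with all its derivatives. It vanishes for $\theta\le-3$ and for $|Y|\ge2C_0/\delta$.

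**Step 2: the return map.** Put

$$I(H)=\int_0^{2\pi}\sqrt{2(H+\sin\theta)}\,d\theta,\qquad m=\frac{I(2)}{2\pi}.$$

For a constant parameter $u$, consider the system

$$\theta'=P,\qquad Y'=Q,\qquad P'=-\Phi_\theta+u(m-\gamma P),\qquad Q'=-\Phi_Y-u\gamma Q. \tag{10}$$

We use it only on $|Y|\le1$, where $\Phi=\delta Y+a+\frac12bY^2+\kappa pY$. In this step and in Step 4, implied constants depend only on $a$, $b$ and $p$.

On the sections $\theta=2\pi j$, $j\ge0$, with $P>0$, take as coordinates

$$H=\tfrac12(P^2+Q^2)+\Phi,\qquad \zeta=(Y,Q).$$

Near the base point $(H,\zeta,u,\delta,\gamma)=(2,0,0,0,1)$, the map from one section to the next is smooth and independent of $j$ and $\kappa$. Since $H'=u\,(mP-\gamma P^2-\gamma Q^2)$, it has the form

$$H^+=H+u\,h(H,\zeta,u),\qquad \zeta^+=Z(H,\zeta,u), \tag{11}$$

where the dependence on $\delta$ and $\gamma$ is suppressed. It has the following four properties.

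(a) At $\zeta=0$, $u=\delta=0$ and $\gamma=1$, we have $h=I(2)-I(H)$. Note that $I'>0$.

(b) For $\delta=0$, $Z$ is odd in $\zeta$, by the symmetry $(Y,Q)\mapsto(-Y,-Q)$.

(c) For $u=0$, $Z$ preserves area in $\zeta$. Indeed, with $\theta$ as time, $(Y,Q)$ obeys Hamilton's equations for $-\sqrt{2(H-\Phi)-Q^2}$.

(d) At the base point, $\partial_\zeta Z$ has nonreal eigenvalues. It is the monodromy matrix of $Y''+b(\theta(s))Y=0$ over the return time $\tau_0$. Its determinant is $1$ and its trace is $2-\tau_0\int_0^{\tau_0}b\,ds+O(\sup b^2)$, which lies in $(0,2)$ once $b$ is scaled to be small enough.

By (d) and the implicit function theorem, $Z(H,\cdot,0)$ has a fixed point $\zeta_0(H)$ near $0$ that depends smoothly on $H$ and $\delta$. We correct it for the drift of $H$ by setting

$$\zeta_*(H,u)=\zeta_0+u\,(\mathrm{Id}-\partial_\zeta Z)^{-1}\big(\partial_uZ-h\,\partial_H\zeta_0\big),$$

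with $h$ and the derivatives of $Z$ evaluated at $(H,\zeta_0,0)$. Expanding to first order in $u$ gives

$$Z(H,\zeta_*,u)=\zeta_*\big(H+u\,h(H,\zeta_*,u),\,u\big)+O(u^2). \tag{12}$$

By (b), both $\zeta_*$ and $\partial_\zeta^2Z(H,\zeta_*,u)$ vanish identically when $\delta=0$. Therefore

$$\zeta_*=O(\delta),\qquad\partial_H\zeta_*=O(\delta),\qquad\partial^2_\zeta Z(H,\zeta_*,u)=O(\delta). \tag{13}$$

Let $M(H,u)=\partial_\zeta Z(H,\zeta_*,u)$. By (c), $\det M=1$ whenever $u=0$. For $\delta=0$, Liouville's formula gives $\det M=e^{-u\gamma\tau}$, where $\tau$ is the return time. At the base point $P\le\sqrt6$, so

$$\partial_u\det M=-\tau_0\le-2\pi/\sqrt6<-2.$$

It follows that $\det M\le1-2u$ for $u\ge0$ near the base point.

Since $M$ has no real eigenvector, the formula $|B|_{H,u}^2=|\det(B,MB)|$ defines a norm on $\mathbb R^2$ that depends smoothly on the parameters. It satisfies $|MB|_{H,u}^2=\det M\,|B|_{H,u}^2$. Hence

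$$|MB|_{H,u}\le(1-u)\,|B|_{H,u}. \tag{14}$$

We now choose $\kappa$. Take $u=0$, start from rest at a point $(\theta^0,Y^0)$ near $(-1,0)$, and record $(H,Y,Q)$ on arrival at $\theta=0$. For $\delta=\kappa=0$ the result is $(a(\theta^0),Y^0,0)$, and at $Y^0=0$ we have $\partial_\kappa Q=-\int p\,ds\ne0$. The Jacobian with respect to $(\theta^0,Y^0,\kappa)$ is therefore invertible. So for each small $\delta$ we can fix

$$(\theta^0,Y^0,\kappa)=(-1,0,0)+O(\delta)$$

such that the arrival state is exactly $(H,\zeta)=(2,\zeta_0(2))$.

**Step 3: the guide.** Let $\delta>0$ be small. Its value is fixed in Step 4, independently of $q$, $w$, $X$ and $L$. For a constant $N$ chosen below, put

$$u(x)=N\int_0^\infty e^{-\sqrt{1+(x-r)^2}}\,L(r)^{-1/2}\,dr .$$

This function is smooth and positive, and $|u'|,|u''|\le u$. Because $L$ is not moderate, $u$ is integrable, and hence $u(x)\to0$ as $x\to\infty$. Restricting the integral to $[x-1,x]$ gives

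$$u(x)\ge Ne^{-\sqrt2}L(x)^{-1/2},\qquad x\ge1. \tag{15}$$

Decrease $w$ so that $w\le1$ and $|q|w$ is small compared with $\delta$. For a large $X_0\ge X+2$, set

$$S=\{x\ge X_0-2,\ |y|\le w\},\qquad\theta(x)=\int_{X_0}^xu^{-2},\qquad T(x)=m\int_x^\infty u.$$

Let $\chi$ be a cutoff supported in $S$ and equal to $1$ on $\{x\ge X_0-1,\ |y|\le w/2\}$. Choose it with $\|\nabla\chi\|\le C/w$ and $\|\nabla^2\chi\|\le C/w^2$ for an absolute constant $C$. With $Y=y/u(x)^2$, define

$$G=u^2\,\Phi_0(\theta,Y)+\chi\,(T-qy^2).$$

For large $X_0$, the first term is supported where $\chi=1$. We have

$$F_0+G=u^2\Phi(\theta,Y)+\chi T+(1-\chi)qy^2, \tag{16}$$

$$\nabla\big(u^2\Phi(\theta,Y)\big)=\big(\Phi_\theta+2uu'(\Phi_0-Y\partial_Y\Phi_0),\ \Phi_Y\big). \tag{17}$$

As $X_0\to\infty$, both $u$ and $T$ tend to zero uniformly on $S$. The last term of (16) has gradient $O(|q|w)$ on $S$. So (9) and (17) give $\|\nabla(F_0+G)\|\ge\delta/4$ on $S$ for large $X_0$. Likewise $|G|\le w$, and $G\to0$ as $(x,y)\to(\infty,0)$.

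Differentiating (17) bounds the Hessian of $u^2\Phi_0$ by $C_\delta u^{-2}$ wherever $u\le1$. By (15), we can choose $N$, before $X_0$, so that this is at most $L(x)/2$. The other term of $G$ has a Hessian bounded independently of large $X_0$, while $L(x)\to\infty$. This proves (i) for all large $X_0$.

Let $z^0$ be the point with coordinates $(\theta^0,Y^0)$.

**Step 4: trapping.** Let $F$ and $\gamma$ be as in (ii). Write $\dot z=u(x)(P,Q)$ and change time by $ds=dt/u(x)$. The HB equation becomes

$$\frac{d\theta}{ds}=P,\qquad \frac{dY}{ds}=Q-2uu'YP,\qquad \frac{d}{ds}(P,Q)=-\nabla F-(u\gamma+uu'P)(P,Q).$$

Consider the region $\theta\ge-2$, $|Y|\le1$, $|P|,|Q|\le3$. By (16), (17) and $T'=-mu$, the equations there are (10), with $u=u(x)$, up to errors $O(u^2)$.

Let $u_j$ be the value of $u$ at $\theta=2\pi j$. Over the following period, $x$ changes by $O(u_j^2)$, so $u$ changes by $O(u_j^3)$. By Gronwall's inequality and transversality of the sections, the true return map is (11), with $u=u_j$, up to an error $O(u_j^2)$.

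Write $(H_j,\zeta_j)$ for the state on the $j$th section. Put

$$B_j=\zeta_j-\zeta_*(H_j,u_j),\qquad |\cdot|_j=|\cdot|_{H_j,u_j}.$$

On the ramp, the true equations differ from (10) with $u=0$ by $O(u_0)$. By the choice of $\kappa$, the trajectory starting at $(z^0,0)$ therefore has $H_0=2+O(u_0)$ and $B_0=O(u_0)$.

We claim that there are constants $\rho>0$ and $K\ge1$ such that

$$|H_j-2|\le\rho,\qquad|B_j|_j\le Ku_j\qquad\text{for all }j\ge0. \tag{18}$$

Assume (18) at index $j$, write $u=u_j$, and suppose that $\delta,\eta,Ku\le\rho$. Property (a) and (13) give

$$H_{j+1}-H_j=u\big(I(2)-I(H_j)+O(\delta+\eta+Ku)\big)=O(\rho u). \tag{19}$$

Taylor's formula at $\zeta_*$, combined with (12) and (13), gives

$$B_{j+1}=MB_j+O\big(u^2+\delta u\|B_j\|+\delta\|B_j\|^2+\|B_j\|^3\big).$$

By (19), consecutive norms differ by a factor $1+O(\rho u)$. Using (14), we obtain a constant $C$, depending only on $a$, $b$ and $p$, such that

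$$|B_{j+1}|_{j+1}\le(1+C\rho u)\Big((1-u)Ku+Cu^2\,(1+\delta K^2+uK^3)\Big). \tag{20}$$

We fix the constants in the following order.

1. Choose $\rho$ small, with $C\rho\le\frac14$.
2. Choose $K\ge24C$, also larger than the constant in $|B_0|_0=O(u_0)$.
3. Choose $\delta,\eta\le\rho$ with $\delta K^2\le1$. Take them so small that their contribution to the error term in (19) is less than $\frac12|I(2)-I(H)|$ whenever $\rho/2\le|H-2|\le\rho$.
4. Choose $X_0$ so large that $\sup_Su$ is small relative to all these constants. In particular, $uK^3\le1$.

By (19), $H_j$ moves by less than $\rho/2$ in one period, and it moves toward $2$ when $|H_j-2|\ge\rho/2$. By (20),

$$|B_{j+1}|_{j+1}\le Ku\,(1+u/4)(1-7u/8)\le Ku\,(1-u/2)\le Ku_{j+1}.$$

This proves (18) by induction. Both inequalities are strict at $j=0$, so (18) also holds for all initial states sufficiently close to $(z^0,0)$.

These trajectories cross every section with $Y$, $P$ and $Q$ bounded. Therefore $x\to\infty$, $y=u^2Y\to0$ and $\dot z=u\,(P,Q)\to0$. Since the speed is bounded, the crossing times tend to infinity. This proves (ii). ∎

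*Proof of Theorem 2.* Enumerate the positive rationals as $\gamma_1,\gamma_2,\dots$, and put

$$y_k=2^{-k},\qquad A_k=2y_k/\delta,\qquad\lambda_k=A_k/\gamma_k^2.$$

Consider the change of variables

$$z=(0,y_k)+\lambda_k\hat z,\qquad t=\hat t/\gamma_k,\qquad f=y_k^2+A_k\lambda_k\hat f.$$

It turns the objective $y^2$ into $\delta\hat y+\gamma_k^{-2}\hat y^2$. It turns (1) into the HB equation for $\hat f$ with damping $\gamma/\gamma_k$.

Apply Lemma 2 with $q=\gamma_k^{-2}$ and the growth function $\gamma_k^{-2}L(\lambda_k\,\cdot)$, taking $w$ small and $X$ large. In the original variables we obtain a smooth function $G_k$ supported in a half-strip

$$S_k\subset\{x\ge k,\ |y-y_k|\le y_k/4\}.$$

On $S_k$ it satisfies

$$|G_k|\le y_k^2/4,\qquad\|\nabla^2G_k\|\le L(x),\qquad\|\nabla(y^2+G_k)\|\ge y_k/2.$$

The sets $S_k$ are disjoint, form a locally finite family, and avoid the line $y=0$. Hence $f_1=y^2+\sum_kG_k$ equals $y^2\psi$ for a smooth function $\psi$, and

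$$\tfrac12y^2\le f_1\le\tfrac32y^2,\qquad\|\nabla f_1\|\ge\tfrac13|y|,\qquad\|\nabla^2f_1\|\le2+L(\|z\|). \tag{21}$$

We now use Whitney's approximation theorem [18]. For every positive continuous function $e$ on $\mathbb R^2$, it provides a real-analytic $\tilde\psi$ whose partial derivatives of order at most two differ from those of $\psi$ by less than $e$ at each point.

Put $f=y^2\tilde\psi$. By local finiteness, we can take $e$ so small that, for every $k$, the rescaled objective meets the gradient tolerance of Lemma 2(ii). We can also ensure that $f-f_1\to0$ at infinity and that

$$\tfrac14y^2\le f\le2y^2,\qquad\|\nabla f\|\ge\tfrac14|y|,\qquad\|\nabla^2f\|\le3+L(\|z\|).$$

Thus $f$ is minimized exactly on $\{y=0\}$ and satisfies (3) with $\xi=1/32$.

Given $\gamma>0$, infinitely many $k$ satisfy $|\gamma/\gamma_k-1|\le\eta$. For each of them, Lemma 2 provides a state at rest in $S_k$ such that all trajectories starting near it satisfy

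$$x\to\infty,\qquad y\to y_k,\qquad\dot z\to0,\qquad f\to y_k^2>0.$$

For large $k$, the set $S_k$ lies within distance $\epsilon$ of the minimizers.

Finally, multiply $f$ by $L(0)/(3+L(0))$, which gives $\|\nabla^2f\|\le L(\|z\|)$. This only rescales time, the damping and the PŁI constant, so all the conclusions persist. ∎

### C. Proof of Proposition 2

Use the change of variables of Appendix B once, with $y_1=\frac12$ and with $\gamma$ in place of $\gamma_1$. In Step 3 of Lemma 2, take $X_0=0$ and let $u$ be a small constant, so that $\theta=x/u^2$. For a small fixed $\varepsilon>0$, make three further changes.

- Replace $T$ by $m(\varepsilon-ux)$.
- Cut off $\chi$ between $x=\varepsilon/u+1$ and $x=\varepsilon/u+2$.
- Let $\theta_*$ be the first multiple of $2\pi$ beyond $\varepsilon/u^3$. Set $b=0$ for $\theta\ge\theta_*$, and cut off $a$ smoothly on $[\theta_*,\theta_*+1]$.

Estimate (9) is unaffected, because $|a'|\ge\frac12$ still holds on the supports of $b$ and $p$. On the support of $\chi$ we have $|T|\le m(\varepsilon+2u)$. So if $\varepsilon$ and $u$ are small enough, depending only on $\gamma$, the resulting objective satisfies the first two estimates of (21). It therefore satisfies (3) with $\xi=1/32$. Its Hessian is $O(u^{-2})$.

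Step 4 applies unchanged until the rescaled coordinate $x$ reaches $\varepsilon/u$. The speed up to that point is $O(u)$, so this takes a time at least of order $u^{-2}$. Meanwhile the trajectory stays in $|y-\frac12|\le\frac18$ in the original variables, where $1/16\le f\le1$. Taking $u$ to be a sufficiently large constant multiple of $L^{-1/2}$ completes the proof. ∎
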